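# Distribution-Free Uniform in Bandwidth Consistency of Ridged Varying Coefficient Estimators in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fitted values of the ridged varying coefficient estimator are shown to be strongly consistent, almost everywhere and in mean square, uniformly in the bandwidth $h$ and the penalty $\kappa$. The data are i.i.d., and the response and regressors have $q>2$ finite moments. The smoothing variable may have any dimension $d$ and any distribution, and no continuity or rank condition is imposed on the model. The kernel is nonnegative, compactly supported, positive at the origin and Dini continuous, while $h\to0$ and $n^{2/q}\log^3n\le\kappa=o(nh^d)$. The proof rests on a distribution-free maximal inequality for local least squares. Among concave moduli of continuity the Dini condition cannot be weakened, and a penalty tending to zero is insufficient even for bounded data.

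## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i\ge1$, be independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$, written in the varying coefficient form of Hastie and Tibshirani (1993),

$$Y_i=X_i^\top\beta(Z_i)+\varepsilon_i,\qquad E[X_i\varepsilon_i\mid Z_i]=0. \tag{1.1}$$

Denote their common law by $P$ and the law of $Z$ by $\mu$. When $X$ and $Y$ are square integrable, (1.1) is no restriction. It holds with

$$\beta(z)=W(z)^+E[XY\mid Z=z],\qquad W(z)=E[XX^\top\mid Z=z],$$

where $+$ denotes the Moore–Penrose inverse. The fitted value $m(x,z)=x^\top\beta(z)$ is identified $P$-almost everywhere (a.e.), whatever the rank of $W(z)$.

A singular $W(z)$ is common. In a hedonic price equation it arises whenever all houses at a location share a characteristic. In local polynomial regression $X$ consists of monomials in $Z$, so $W(z)$ has rank one everywhere.

We study the estimator

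$$\hat\beta_\theta(z)=\Big\{\sum_{i=1}^nX_iX_i^\top K\Big(\frac{B(Z_i-z)}h\Big)+\kappa I\Big\}^{+}\sum_{i=1}^nX_iY_iK\Big(\frac{B(Z_i-z)}h\Big), \tag{1.2}$$

where $\theta=(h,B,\kappa)$ collects a bandwidth, a $d\times d$ shape matrix and a ridge penalty. For $\kappa=0$ and $B=I$ this is the estimator of Li et al. (2002). Escanciano and Jacho-Chávez (2009), building on Einmahl and Mason (2005) and Dony et al. (2006), studied its consistency uniformly in $h$ in order to accommodate data-driven bandwidths. They assume a continuous positive density, continuous conditional moments and a nonsingular $W(z)$.

For local averages ($X=1$), such assumptions have long been known to be unnecessary. See Stone (1977) for mean square consistency, and Devroye (1981) and Greblicki et al. (1984) for consistency at almost every point. Kohler (2002) proved distribution-free mean square consistency of local polynomial estimates with bounded coefficients.

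The pointwise theory for local averages depends on positivity and on covering lemmas. A local least squares fit is a matrix-weighted average, which can extrapolate far beyond the values being averaged. For nested partitions, a maximal inequality follows from Culiuc and Treil (2019), as shown by Petermichl et al. (2019). But its natural positive version, which one would use to pass from partitions to moving windows, is false (Nazarov et al., 2022).

We prove a maximal inequality for moving windows in every dimension, for all nonnegative, compactly supported, Dini continuous kernels that are positive at the origin (Theorem 2). For such kernels, and for every $P$ under which $X$ and $Y$ have $q>2$ moments, we deduce that with probability 1 (w.p.1)

$$\sup_{\theta\in\Theta_n}\big|x^\top\hat\beta_\theta(z)-m(x,z)\big|\to0\qquad P\text{-a.e. and in }L^2(P). \tag{1.3}$$

Here $\Theta_n$ is any range over which $h\to0$ and $n^{2/q}\log^3n\le\kappa=o(nh^d)$ uniformly, and $B$ stays in a compact set of invertible matrices (Theorem 3). The supremum lies inside the $L^2$ norm, so the tuning parameters may depend on the sample and on the evaluation point. The ridged local linear estimator is likewise a.e. consistent under every design distribution (Corollary 3.1). To our knowledge these results are new. Theorem 4 shows that neither the Dini condition nor the penalty can be dispensed with.

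## 2 Theoretical Framework

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the norm of $L^2(P)$, and $|v|_G^2=v^\top Gv$. Matrix inequalities are in the positive semidefinite order. Let $S(z,r)=\{t:|t-z|_\infty\le r\}$, and let $P_n$ be the empirical measure. Constants $C$ may change from line to line. All suprema below are of Borel functions over Borel subsets of Polish spaces, and are therefore universally measurable.

Fix $c\in(0,1]$ and a nondecreasing function $\omega\ge0$. Let $\mathcal K$ be the class of all $K:\mathbb R^d\to[0,1]$ with

$$K=0\text{ off }S(0,1),\qquad K\ge c\text{ on }S(0,c),\qquad|K(u)-K(v)|\le\omega(|u-v|_\infty). \tag{2.1}$$

Except in Section 4.1, we assume the Dini condition

$$\int_0^1\frac{\omega(t)}t\,dt<\infty. \tag{2.2}$$

It is equivalent to $\sum_i\omega(2^{-i})<\infty$, and it implies $\omega(t)\le C/\log(1/t)$ for $t<1$.

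A *window* at $z$ of width $h$ is a function $\varphi(t)=K((t-z)/h)$ with $K\in\mathcal K$. It has *level* $k$ if $2^{-k-1}<h\le2^{-k}$. Assume $E|X|^2<\infty$. For $f\in L^2(P)$ put

$$A_\varphi=E[\varphi(Z)XX^\top],\qquad s_\varphi(f)=E[\varphi(Z)Xf],\qquad T_{\varphi,\Lambda}f(x)=x^\top(A_\varphi+\Lambda)^+s_\varphi(f).$$

Here $\Lambda$ is a nonnegative diagonal matrix such that either $\Lambda=0$ or $A_\varphi+\Lambda$ is invertible. We abbreviate $T_{\varphi,0}$ to $T_\varphi$, and write $A_Q$ and $s_Q$ when $\varphi$ is replaced by the indicator of a cube $Q$. The maximal function of interest is

$$\mathcal Mf(x,z)=\sup_{\varphi,\Lambda}|T_{\varphi,\Lambda}f(x)|,$$

where $\varphi$ ranges over all windows at $z$.

Three known results will be used.

**Theorem 1 (Culiuc and Treil (2019, Theorem 1.1))** *Let $\mathbf W$ be a finite measure with values in the positive semidefinite $p\times p$ matrices, on a space equipped with a nested sequence of countable partitions. Attach a matrix $\Xi_Q\ge0$ to each cell $Q$, treating cells of different generations as distinct. Suppose that for every cell $Q_0$,*

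$$\sum_{Q\subset Q_0}\mathbf W(Q)\Xi_Q\mathbf W(Q)\le\mathbf W(Q_0),$$

*the sum running over $Q_0$ and its descendants. Then for all $g\in L^2(\mathbf W)$,*

$$\sum_Q\Big|\Xi_Q^{1/2}\int_Qd\mathbf W\,g\Big|^2\le C(p)\int g^\top d\mathbf W\,g.$$

**Lemma 2.1 (Besicovitch; see Devroye (1981))** *Let $\mu$ be a probability measure on $\mathbb R^d$ and let $g\in L^1(\mu)$. For $\mu$-a.e. $z$, the $\mu$-average of $g$ over $S(z,r)$ tends to $g(z)$ as $r\downarrow0$, and $\liminf_{r\downarrow0}\mu(S(z,r))/r^d>0$.*

**Lemma 2.2 (Leamer and Chamberlain (1976))** *$T_{\varphi,\Lambda}f(x)$ is a convex combination of the $2^p$ unpenalized fits that use a subset of the regressors, the empty subset giving $0$.*

We verify Lemma 2.2 for possibly singular $A=A_\varphi$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ with $A+\Lambda$ invertible, and let $s=s_\varphi(f)$. A subscript $J\subset\{1,\dots,p\}$ selects coordinates. Expand in the $\lambda_i$ both $\det(A+\Lambda)$ and the same determinant bordered by $x$ and $s$. This gives

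$$\det(A+\Lambda)=\sum_J\det(A_J)\prod_{i\notin J}\lambda_i,\qquad x^\top\operatorname{adj}(A+\Lambda)s=\sum_Jx_J^\top\operatorname{adj}(A_J)s_J\prod_{i\notin J}\lambda_i.$$

Since $s_J$ lies in the range of $A_J$, we have $\operatorname{adj}(A_J)s_J=\det(A_J)A_J^+s_J$. Dividing the second identity by the first proves the lemma.

## 3 Main Consistency Result

### 3.1 The maximal inequality

By Lemma 2.2 it is enough to treat $\Lambda=0$. Our constants will not depend on $P$. Hence, by rescaling $Z$ and using monotone convergence, it is also enough to treat levels $k\ge0$. We compare each window with a randomly shifted dyadic grid, a device taken from non-homogeneous harmonic analysis (Nazarov et al., 2003).

*Step 1: one level.* Partition $\mathbb R^d$ into cubes of side $c2^{-k-1}$. For $z$ in such a cube $Q$, let $\ell_k(x,z)=c^{-1}x^\top A_Q^+x$. We discard once and for all the null set of $(x,z)$ for which $x\notin\operatorname{range}A_Q$ for some $k$. Every level $k$ window at $z$ satisfies $A_\varphi\ge cA_Q$. Therefore

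$$(x^\top v)^2\le\ell_k(x,z)\,v^\top A_\varphi v\qquad\text{for all }v\in\mathbb R^p. \tag{3.1}$$

In particular, $x\in\operatorname{range}A_\varphi$. Define

$$R_kf(x,z)=\big(\ell_k(x,z)\,E[f^2\mathbb 1\{Z\in S(z,2^{-k})\}]\big)^{1/2}.$$

For $b=A_\varphi^+s_\varphi(f)$, the Cauchy–Schwarz inequality gives $b^\top A_\varphi b\le E[\varphi(Z)f^2]$. Moreover $E[\ell_k\mathbb 1\{Z\in Q\}]\le p/c$, and the $2^{-k}$-neighborhoods of the cubes have bounded overlap. Thus

$$|T_\varphi f(x)|\le R_kf(x,z),\qquad\|R_kf\|\le C\|f\|. \tag{3.2}$$

*Step 2: dyadic projections.* Let $\zeta$ be uniform on $[0,1)^d$, with expectation $E_\zeta$. The cubes of generation $j\ge0$ are $\zeta+2^{-j}(i+[0,1)^d)$, $i\in\mathbb Z^d$. Put

$$\Pi_jf(x,z)=x^\top A_Q^+s_Q(f),$$

where $Q$ is the cube of generation $j$ that contains $z$. This is the orthogonal projection onto the square integrable functions $X^\top b(Z)$ with $b$ constant on those cubes. These spaces increase with $j$. Set $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, so that $\sum_j\|\Delta_jf\|^2\le\|f\|^2$.

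For every $\zeta$,

$$\big\|\sup_j|\Pi_jf|\big\|\le C\|f\|. \tag{3.3}$$

This follows by the linearization used in Petermichl et al. (2019). Fix $N$, and split the sample space into disjoint events $E_Q\subset\{Z\in Q\}$ according to the first generation that attains $\max_{j\le N}|\Pi_jf|$. Apply Theorem 1 with

$$d\mathbf W=XX^\top dP,\qquad g=\frac{fX}{|X|^2}\mathbb 1\{X\ne0\},\qquad\Xi_Q=A_Q^+E[XX^\top\mathbb 1_{E_Q}]A_Q^+.$$

Its hypothesis holds because $A_Q\Xi_QA_Q=E[XX^\top\mathbb 1_{E_Q}]$ and the $E_Q$ are disjoint. The left side of its conclusion equals $\|\max_{j\le N}|\Pi_jf|\|^2$. Letting $N\to\infty$ proves (3.3).

For a level $k$ window $\varphi$ at $z$, and every $\zeta$, we now write

$$T_\varphi f=\Pi_kf+\sum_{j\le k}(T_\varphi\Delta_jf-\Delta_jf)+T_\varphi(f-\Pi_kf), \tag{3.4}$$

with all terms evaluated at $(x,z)$.

*Step 3: coarser generations.* Suppose that $S(z,2^{-k})$ lies in a single cube of generation $j$. Then $\Delta_jf=X^\top b$ on the window for a constant $b$, and $T_\varphi\Delta_jf(x)=x^\top A_\varphi^+A_\varphi b=x^\top b$. So the $j$th summand in (3.4) vanishes except on a set of shifts that has probability at most $2d\,2^{j-k}$ and does not depend on $\varphi$.

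By (3.2) and the Cauchy–Schwarz inequality in $\zeta$, the $\zeta$-average of the sum in (3.4) is bounded in absolute value by

$$L_k=\sum_{j\le k}(2d\,2^{j-k})^{1/2}\Big\{E_\zeta\big(R_k\Delta_jf+|\Delta_jf|\big)^2\Big\}^{1/2}.$$

With $e_j^2=E_\zeta\|\Delta_jf\|^2$, (3.2) gives $\|L_k\|\le C\sum_{j\le k}2^{(j-k)/2}e_j$. Young's convolution inequality then yields

$$\sum_k\|L_k\|^2\le C\sum_je_j^2\le C\|f\|^2. \tag{3.5}$$

*Step 4: finer generations.* Fix $\zeta$. Let $\varphi_j$ equal, on each cube of generation $j$, the infimum of $\varphi$ over that cube. Then $\varphi_j\uparrow\varphi$. Hence $\varphi=\sum_{l\ge0}\psi_l$, where

$$\psi_0=\varphi_{k+1},\qquad\psi_l=\varphi_{k+2^l}-\varphi_{k+2^{l-1}}\quad(l\ge1).$$

These functions vanish off $S(z,2^{-k})$ and satisfy $0\le\psi_l\le\omega_l$, where $\omega_0=1$ and $\omega_l=\omega(2^{1-2^{l-1}})$. By (2.2) and Cauchy condensation, $\sum_l2^l\omega_l<\infty$.

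Let $b=A_\varphi^+s_\varphi(f-\Pi_kf)$ and $g_{k,l}=\Pi_{k+2^l}f-\Pi_kf$. The function $\psi_l(Z)X^\top b$ belongs to the range of $\Pi_{k+2^l}$. Therefore

$$b^\top A_\varphi b=\sum_lE[\psi_l(Z)(X^\top b)g_{k,l}]\le(b^\top A_\varphi b)^{1/2}\Big(\sum_lE[\psi_l(Z)g_{k,l}^2]\Big)^{1/2}.$$

The inequality uses that the $\psi_l$ are nonnegative and sum to $\varphi$. This is why no lower bound on $A_\varphi$ is needed. By (3.1),

$$|T_\varphi(f-\Pi_kf)|^2\le H_k^2:=\sum_l\omega_l(R_kg_{k,l})^2.$$

For fixed $l$, each $\Delta_jf$ occurs in $g_{k,l}$ for at most $2^l$ values of $k$. Orthogonality and (3.2) give

$$\sum_k\|H_k\|^2\le C\sum_l2^l\omega_l\|f\|^2\le C\|f\|^2. \tag{3.6}$$

Finally, average (3.4) over $\zeta$. Its left side does not depend on $\zeta$, so for every window at $z$ of level $k\ge0$,

$$|T_\varphi f|\le E_\zeta\sup_j|\Pi_jf|+\Big(\sum_jL_j^2\Big)^{1/2}+E_\zeta\Big(\sum_jH_j^2\Big)^{1/2}.$$

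Together with (3.3), (3.5) and (3.6), this proves the following.

**Theorem 2** *Under (2.2) there is a constant $C=C(p,d,c,\omega)$ such that, for every law $P$ with $E|X|^2<\infty$ and every $f\in L^2(P)$,*

$$\|\mathcal Mf\|\le C\|f\|.$$

### 3.2 The bias

Suppose also that $EY^2<\infty$. Then $\|m\|\le\|Y\|$, and $T_{\varphi,\Lambda}Y=T_{\varphi,\Lambda}m$ by (1.1). Define

$$\mathcal E_t(x,z)=\sup|T_{\varphi,\lambda I}Y(x)-m(x,z)|,$$

where the supremum is over windows at $z$ of width $h\le t$ and over $0<\lambda\le th^d$. We show that

$$\mathcal E_t\to0\quad P\text{-a.e. and in }L^2(P)\qquad\text{as }t\downarrow0. \tag{3.7}$$

Choose a dyadic grid whose cubes have $\mu$-null boundaries; almost every shift has this property. Consider functions $g=x^\top b(z)$, where $b$ is a step function built on finitely many of its cubes. They approximate $m$ in $L^2(P)$. To see this, first truncate $\beta$, and then approximate it in $L^2$ of the finite measure $E[|X|^2\mathbb 1\{Z\in\cdot\}]$.

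For a.e. $z$, such a function $b$ equals a constant $b_0$ on all small windows at $z$. For these windows,

$$|T_{\varphi,\lambda I}g(x)-g(x,z)|^2=|\lambda x^\top(A_\varphi+\lambda I)^{-1}b_0|^2\le|b_0|^2\,x^\top(I+A_\varphi/\lambda)^{-1}x.$$

Let $W_h$ be the $\mu$-average of $W$ over $S(z,ch)$. Then

$$A_\varphi\ge c\,\mu(S(z,ch))\,W_h. \tag{3.8}$$

By Lemma 2.1, $W_h\to W(z)$ and $\mu(S(z,ch))/\lambda\to\infty$, uniformly over the range as $t\downarrow0$. So for every $a>0$, the upper limit of $\sup x^\top(I+A_\varphi/\lambda)^{-1}x$ is at most $x^\top(I+aW(z))^{-1}x$. This tends to $0$ as $a\to\infty$, because $X\in\operatorname{range}W(Z)$ almost surely.

It follows that $\lim_{t\downarrow0}\mathcal E_t\le\mathcal M(m-g)+|m-g|$ a.e. By Theorem 2, the norm of the right side can be made arbitrarily small. This gives the a.e. convergence in (3.7). The $L^2$ convergence follows by domination, since $\mathcal E_t\le\mathcal Mm+|m|$.

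### 3.3 The sampling error

Let $U=(X^\top,Y)^\top$. Assume that $E|U|^q<\infty$ for some $q>2$, or that $U$ is bounded ($q=\infty$). Let $\mathcal B$ be a bounded set of matrices, and let $K$ be such that $K(B\,\cdot)\in\mathcal K$ for all $B\in\mathcal B$ and $K$ itself has modulus of continuity $\omega$. Put

$$\kappa_n=c\,n^{2/q}\log^3n,\qquad\lambda_n=\kappa_n/n. \tag{3.9}$$

We claim that w.p.1, for all large $n$,

$$\big|(P_n-P)[\varphi(Z)(v^\top U)^2]\big|\le\frac C{\log n}\Big(P[\varphi(Z)(v^\top U)^2]+\lambda_n|v|^2\Big). \tag{3.10}$$

The bound holds simultaneously for all $v$ and all $\varphi=K(B(\cdot-z)/h)$ with $z\in\mathbb R^d$, $1/n\le h\le1$ and $B\in\mathcal B$.

Take $|v|=1$. Let $M_n=n^{1/q}$ if $q<\infty$, and let $M_n\ge1$ be a fixed bound for $|U|$ otherwise. Additive errors of order $M_n^2\log^2n/n$ are permitted in (3.10).

*Truncation.* By the Borel–Cantelli lemma, $\max_{i\le n}|U_i|\le M_n$ eventually. Also $E[|U|^2\mathbb 1\{|U|>M_n\}]=O(M_n^2/n)$. So we may replace $U$ by $U\mathbb 1\{|U|\le M_n\}$. We may then restrict $v$ to a $1/n$-net of the sphere, of polynomial size.

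*Light cubes.* For a unit lattice cube $Q$, let $Q^*$ be the concentric closed cube of side 3. Then $\sum_Q\mu(Q^*)\le4^d$. Call $Q$ light if $\mu(Q^*)\le1/n$. With $r=\lceil\log n\rceil$, the probability that $Q^*$ contains at least $r$ observations for some light $Q$ is at most

$$\sum_{Q\text{ light}}\frac{(n\mu(Q^*))^r}{r!}\le\frac{4^dn}{r!},$$

which is summable. Hence, for $z$ in a light cube, the empirical and population means in (3.10) are both eventually $O(M_n^2\log n/n)$.

*The remaining cubes.* There are at most $4^dn$ of these. Moving $(z,h,B)$ by a small distance $s$ changes $\varphi$ by at most $\omega(Cn^2s)$ in the supremum norm. Since $\omega(t)\le C/\log(1/t)$, the parameter set has nested partitions, indexed by $0\le l\le l_n=\lceil\log_2n\rceil$, with two properties. The $l$th partition has at most $\exp\{C(\log n+2^l)\}$ cells, and $\varphi$ varies by at most $2^{-l}$ within each cell.

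Let $\varphi^{(l)}$ be the pointwise infimum of the windows in the $l$th cell containing $(z,h,B)$, and let $\varphi^{(-1)}=0$. Then $0\le\varphi-\varphi^{(l_n)}\le1/n$, and

$$g_l=(\varphi^{(l)}-\varphi^{(l-1)})(Z)\,(v^\top U)^2\in[0,2^{1-l}M_n^2].$$

For $0\le g\le a$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,

$$|(P_n-P)g|\le\sqrt{\frac{2ay\,Pg}n}+\frac{ay}n\le\frac{Pg}{\log n}+\frac{Cay\log n}n.$$

Apply this to every $g_l$ with $y=C'(\log n+2^l)$. For large $C'$, the total failure probability is $O(n^{-2})$. Summed over $l$, the first terms contribute at most $P[\varphi(Z)(v^\top U)^2]/\log n$. The second terms contribute at most

$$\frac{CM_n^2\log n}n\sum_{l\le l_n}2^{-l}(\log n+2^l)=O\Big(\frac{M_n^2\log^2n}n\Big).$$

This proves (3.10).

*From moments to fitted values.* Fix a window covered by (3.10), of level $k$. Let $G=A_\varphi+\Lambda$, and suppose that for a fixed $C_0$,

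$$\lambda_nI\le C_0G. \tag{3.11}$$

Let $b=G^{-1}s_\varphi(Y)$. Let $\hat G$ and $\hat b$ be the empirical counterparts of $G$ and $b$, with the same $\Lambda$. Put

$$\Gamma=P[\varphi(Z)UU^\top]+\lambda_nI,\qquad D=(P_n-P)[\varphi(Z)UU^\top].$$

By (3.10), $|u^\top Dv|\le C|u|_\Gamma|v|_\Gamma/\log n$. By (3.11), $|(v,0)|_\Gamma\le C|v|_G$. Hence $\hat G\ge G/2$ for large $n$. Since $|b|_G^2\le P[\varphi(Z)Y^2]$, the difference $\delta=\hat b-b$ satisfies

$$\tfrac12|\delta|_G^2\le\delta^\top\hat G\delta=(\delta,0)^\top D\,(-b,1)\le\frac C{\log n}|\delta|_G\big(P[\varphi(Z)Y^2]+\lambda_n\big)^{1/2}.$$

By (3.1) and (3.11), $(x^\top\delta)^2\le\min\{\ell_k,\,C_0|x|^2/\lambda_n\}\,|\delta|_G^2$. Therefore

$$(x^\top\delta)^2\le\frac C{\log^2n}\big\{(R_kY)^2+|x|^2\big\}.$$

The function $F^2=|x|^2+\sum_{j\ge0}(j+1)^{-3/2}(R_jY)^2$ is integrable by (3.2). Since $k\le\log_2n$, we obtain

$$|x^\top(\hat b-b)|\le C(\log n)^{-1/4}F(x,z). \tag{3.12}$$

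### 3.4 The consistency theorem

Given any positive sequence $t_n\to0$, let

$$\Theta_n=\{(h,B,\kappa):\ 0<h\le t_n,\ B\in\mathcal B,\ \kappa_n\le\kappa\le t_nnh^d\}.$$

A supremum over the empty set is taken to be zero. For large $n$, every $\theta\in\Theta_n$ has $1/n\le h\le1$, and (3.11) holds with $\Lambda=(\kappa/n)I$ and $C_0=1$. Thus w.p.1, for all large $n$ and all $(x,z)$ outside a fixed null set,

$$\sup_{\theta\in\Theta_n}|x^\top\hat\beta_\theta(z)-m(x,z)|\le\mathcal E_{t_n}(x,z)+C(\log n)^{-1/4}F(x,z). \tag{3.13}$$

By (3.7), the right side tends to zero a.e. and in $L^2(P)$.

For a.e. $z$ at which $W(z)$ is nonsingular, the vectors $x$ for which this convergence holds span $\mathbb R^p$. So the coefficients themselves converge. At such $z$, (3.8), (3.10) and Lemma 2.1 also show that $\hat A=P_n[\varphi(Z)XX^\top]$ eventually exceeds a positive multiple of $h^dI$, while $\lambda_n\le t_nh^d$. Hence, uniformly over $0\le\kappa\le\kappa_n$,

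$$\hat\beta_{(h,B,\kappa)}=(\hat A+\kappa I/n)^{-1}(\hat A+\lambda_nI)\,\hat\beta_{(h,B,\kappa_n)}=\hat\beta_{(h,B,\kappa_n)}+o(1).$$

The hypotheses used, and the conclusions reached, are as follows.

**Assumption (K)** $K$ has a modulus of continuity $\omega$ satisfying (2.2), the set $\mathcal B$ is bounded, and $K(B\,\cdot)$ satisfies (2.1) for every $B\in\mathcal B$.

**Assumption (M)** $E|X|^q+E|Y|^q<\infty$ for some $q>2$, or $X$ and $Y$ are bounded ($q=\infty$).

**Theorem 3** *Let Assumptions (K) and (M) hold, let $\kappa_n$ be given by (3.9), and let $t_n\to0$. Then, w.p.1:*

*(i) $\sup_{\theta\in\Theta_n}|x^\top\hat\beta_\theta(z)-m(x,z)|\to0$ for $P$-a.e. $(x,z)$;*

*(ii) $\int\sup_{\theta\in\Theta_n}|x^\top\hat\beta_\theta(z)-m(x,z)|^2\,dP\to0$;*

*(iii) $\sup_{\theta\in\Theta_n}|\hat\beta_\theta(z)-\beta(z)|\to0$ for $\mu$-a.e. $z$ at which $W(z)$ is nonsingular. Here the supremum may also include all $(h,B,\kappa)$ with $0\le\kappa\le\kappa_n$ and $(h,B,\kappa_n)\in\Theta_n$.*

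After rescaling $K$ and $h$, Assumption (K) admits any nonnegative, compactly supported, Dini continuous kernel with $K(0)>0$, and any compact set of invertible shape matrices. It covers the Epanechnikov, triangular, biweight and tricube kernels. It does not cover the uniform or Gaussian kernels.

A small modification handles the local linear estimator with a ridge penalty on the slopes, as in Seifert and Gasser (1996). Let $\hat r_\theta(z)$ be the intercept $a$ in the minimizer of

$$\sum_{i=1}^nK\Big(\frac{B(Z_i-z)}h\Big)\Big(Y_i-a-b^\top\frac{Z_i-z}h\Big)^2+\kappa|b|^2,$$

and let $r(z)=E[Y\mid Z=z]$. Fix $R$ and consider $z\in S(0,R)$.

For the bias, take $X=(1,Z^\top)^\top\mathbb 1\{Z\in S(0,R+1)\}$. The population fit is $T_{\varphi,\Lambda}Y=T_{\varphi,\Lambda}r$, evaluated at $x=(1,z^\top)^\top$, with the diagonal penalty $\Lambda=(\kappa h^2/n)\operatorname{diag}(0,1,\dots,1)$. The intercept is unpenalized, so at a.e. $z$ any step function of $Z$ is reproduced exactly on small windows. Approximating $r$ by step functions and using Theorem 2, as in Section 3.2, shows that the bias tends to zero a.e., uniformly over $\Theta_n$.

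For the sampling error, use the local coordinates $U=(1,(Z-z)^\top/h,Y)^\top$. The proof of (3.10) applies with two changes. Truncate only on $|Y|\le M_n$, which bounds $U$ by $CM_n$ on the window. Also round $(z,h)$ inside $U$ to a grid of mesh $n^{-4}$, which costs $O(M_n^2/n)$ and a polynomial factor in the union bound.

It remains to check (3.11) in these coordinates. For a.e. $z$, Lemma 2.1 gives $\lambda_n\le P\varphi$ throughout $\Theta_n$ for large $n$. Moreover,

$$a^2\le\frac{2\,P[\varphi(Z)\{a+b^\top(Z-z)/h\}^2]}{P\varphi}+2d|b|^2.$$

So (3.11) holds with $C_0=2d+1$. Inequality (3.1) is unaffected by the change of basis, and (3.12) follows. Since $R$ is arbitrary, we have proved:

**Corollary 3.1** *Let Assumption (K) hold, let $Y$ satisfy the moment condition in Assumption (M), and let $t_n\to0$. For every $d$ and every distribution $\mu$ of $Z$, w.p.1,*

$$\sup_{\theta\in\Theta_n}\big|\hat r_\theta(z)-E[Y\mid Z=z]\big|\to0\qquad\text{for }\mu\text{-a.e. }z.$$

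Theorem 3 validates any selector $\hat\theta_n(x,z)$ that, w.p.1, eventually takes all its values in $\Theta_n$. This includes global or local cross-validation with the search restricted to $\Theta_n$. It also includes the rule-of-thumb bandwidths $\hat\sigma_jn^{-1/(d+4)}$ combined with $\kappa=n^{4/(d+4)}/\log n$, provided $q>(d+4)/2$ and the coordinates of $Z$ have finite positive variances.

## 4 Limits of the Result

### 4.1 The Dini condition

Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$, and suppose that (2.2) fails. Define

$$O=\big((-\tfrac14,\tfrac14)\cup(\tfrac12,1)\big)\times(-1,1)^{d-1},\qquad K(u)=\omega(\operatorname{dist}_\infty(u,O^c)).$$

Since $\omega$ is subadditive, $K$ satisfies (2.1) for some $c$. Take $X=1$, and place $Z$ on the first coordinate axis.

A *block* with parameters $N$ and $\delta$ consists of the following atoms:

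- a marked atom at $\delta$, with $Y=1$ and mass $\rho$;
- for $1\le i\le N$, an unmarked atom at $-2^i\delta$, with $Y=0$ and mass $\rho\,\omega(2^{-i-1})$.

Here $\rho$ normalizes the total mass to one. The failure of (2.2) means that $\rho\to0$ as $N\to\infty$.

Center a window of width $2^{i+1}\delta$ at the $i$th unmarked atom. It gives weight $\omega(2^{-i-1})$ to the marked atom and weight zero to all other unmarked atoms. The population fit is therefore $1/(1+K(0))\ge1/2$.

Start from a single unmarked atom. At stage $j\ge1$, replace each unmarked atom by a translated block of the same total mass, with $N$ so large that $\rho\le2^{-j}$. Choose the successive values of $\delta$ so small that:

- the stage $j$ windows have width at most $2^{-j}$ and meet only their own block;
- later stages keep distinct atoms of stage $j$ separated;
- later stages leave the stage $j$ fits at least $1/3$, with denominators bounded away from zero.

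This is possible because $K$ is uniformly continuous and each stage is finite.

In the limit law, the points that are never marked form a set $\mathcal Z$ of mass at least $\prod_j(1-2^{-j})>0$. On $\mathcal Z$ we have $m=0$. Yet for every $j$, each $z\in\mathcal Z$ has population fit at least $1/3$ at one of the finitely many stage $j$ bandwidths.

For a fixed bandwidth, the empirical numerator and denominator converge uniformly in $z$. So we can choose increasing $n_j$ with two properties. First, $\kappa_{n_j}\le2^{-j}n_jh^d$ for all stage $j$ bandwidths $h$. Second, with probability at least $1-2^{-j}$, the corresponding estimates with penalty $\kappa_{n_j}$ are at least $1/4$ throughout $\mathcal Z$.

Put $t_n=2^{-j}$ for $n_j\le n<n_{j+1}$, and $\mathcal B=\{I\}$. By the Borel–Cantelli lemma, conclusions (i) and (ii) of Theorem 3 both fail w.p.1.

### 4.2 The penalty

Now let (2.2) hold. Take $d=1$, any $K\in\mathcal K$, $B=1$, bandwidths $h_n=n^{-\gamma}$ with $0<\gamma<1$, and penalties $\nu_n\ge0$ with $\nu_n\to0$. Let $X=(1,V^\top)^\top$ with $V\in\mathbb R^2$. We build $(Z,V,Y)$ as a sum of independent finitely supported terms. The lacunary tree used below is related to the one in Nazarov et al. (2022).

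*One stage.* Let $(Z^\circ,V^\circ,Y^\circ)$ be finitely supported and determined by $Z^\circ$. Let $\tau>0$ and $J\ge1$. We construct an independent increment $(Z',V',Y')$ whose coordinates are bounded by $\tau$.

Fix $N$ with $\tau\sqrt N/4>J+\max|Y^\circ|$. Let $\rho\to0$ through reciprocals of integers. For $1\le k\le N$, set

$$n_k=n_1\rho^{-2(k-1)},\qquad w_k=n_k^{-\gamma},\qquad\Omega=\sqrt{n_N}/\rho,\qquad\delta=\rho/\Omega.$$

Here the integer $n_1=n_1(\rho)\ge\rho^{-2}$ is so large that $\rho^{-2N-4}\max_k\nu_{n_k}\to0$.

Let $\xi_0,\dots,\xi_N$ be independent symmetric signs. Independently, let $L$ equal each $k\le N$ with probability $1/(2N)$, and equal $N+1$ with probability $1/2$. Put

$$z_k=\rho^\gamma\sum_{l=1}^{k-1}w_l\xi_l,\qquad s_k=\sum_{l=1}^{k-1}\rho^l\xi_l.$$

The *ordinary point of depth $L$* is

$$(Z',V',Y')=\begin{cases}\big(z_k,\ \delta(s_k+\sqrt N\rho^k\xi_k,\,0),\ 0\big),&L=k\le N,\\ \big(z_{N+1},\ \delta(s_{N+1},\,\xi_0),\ \tau\xi_0\big),&L=N+1.\end{cases}$$

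Independently, and with probability $1/(\rho n_k)$ for each $k\le N$, replace it by the *outlier of depth $k$*,

$$\big(z_k,\ \delta(s_k+\Omega\rho^k,\,-\Omega),\ 0\big).$$

Finally, shift the $Z'$ coordinates of the atoms by $o(w_N)$ to make them distinct. Call the ordinary points of depth at most $N$ *test points*. For small $\rho$, they have total probability at least $1/3$, all coordinates of the increment are bounded by $\tau$, and $Z^\circ+Z'$ determines both triples.

Evaluate the estimator at a test point of depth $k$, using $n_k$ observations from the law of the sum. Consider the points of depth at least $k$ that share its values of $Z^\circ$ and $\xi_1,\dots,\xi_{k-1}$. They lie within $o(w_k)$ of the test point and receive weight $K(0)+o(1)$. All other points are at distance at least $\rho^{-\gamma}w_k/2$ and receive weight zero.

We have $n_k/(\rho n_l)\le\rho$ for $l>k$, whereas $n_k/(\rho n_k)\to\infty$. So with probability tending to one, the window contains an observed outlier of depth $k$ and none of greater depth.

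Inside the window, use the coordinates

$$u=(V_1'/\delta-s_k)/\rho^k,\qquad v=V_2'/\delta,$$

and write the fitted function as $X^\top b=Y^\circ+\tau(a_0+a_1u+a_2v)$. At ordinary points $Y'=\tau v$. There, $u=\sqrt N\xi_k$ if $L=k$, and $u=\xi_k+o(1)$ if $L>k$. The outlier has $(u,v)=(\Omega,-\Omega)$.

The penalty divided by $n_k$ is at most

$$\frac{C\nu_{n_k}(1+|a|^2)}{n_k\delta^2\rho^{2k}}=C\nu_{n_k}\rho^{-2N-4}(1+|a|^2)=o(1)(1+|a|^2).$$

Consequently, the penalized criterion divided by a constant multiple of $n_k$ has the form

$$Q_\rho(a)+G_\rho\,(a_0/\Omega+a_1-a_2)^2.$$

Here $G_\rho\to\infty$ in probability, because $\Omega^2/n_k\ge\rho^{-2}$. By the law of large numbers, the coefficients of the quadratic $Q_\rho$ converge in probability to those of

$$Q(a)=\Pr(L\ge k)\,a_0^2+\big\{\tfrac12+\Pr(L>k)\big\}a_1^2+\tfrac12(1-a_2)^2.$$

Under the constraint $a_1=a_2$, the unique minimizer $a^*$ of $Q$ has $a_0^*=0$ and $a_1^*\ge1/4$. The term containing $G_\rho$ vanishes at $a^*$. Comparison with $a^*$ therefore shows that the sample minimizers are bounded in probability, satisfy the constraint in the limit, and converge to $a^*$.

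The fit at the test point is thus $Y^\circ+\tau a_1^*\sqrt N\xi_k+o_p(1)$. Fix $\rho$ small enough. Then every test point has a sample size $n\ge J$ at which, with probability greater than $1-1/J$, the penalized Gram matrix is invertible and the fit exceeds $J$ in absolute value.

*Iteration.* Start from zero, and carry out stage $j$ with $J=j$ and $\tau=\tau_j$. Each stage involves finitely many test points, sample sizes and possible samples. The fit is continuous in the data wherever the penalized Gram matrix is invertible. So the conclusion of stage $j$ survives when the coordinates of all observations, and of the evaluation point, move by at most some $r_j>0$. Take $r_j$ smaller than a third of the gaps between the current values of $Z$, and choose the later $\tau_l$ so that $\sum_{l>j}\tau_l\le r_j$.

The sum of all increments is bounded, and its $Z$ coordinate determines every increment. Thus $X$ and $Y$ are functions of $Z$, and $m(X,Z)=Y$. Coupling each observation with its partial sums transfers the conclusion of every stage to the limit law. By the second Borel–Cantelli lemma, almost every point is a test point at infinitely many stages.

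The two constructions establish the following.

**Theorem 4** *(a) Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$, and suppose that (2.2) fails. For every $d$ there are a kernel satisfying (2.1) for some $c$, a law with $X=1$ and $Y\in\{0,1\}$, and a sequence $t_n\to0$, for which conclusions (i) and (ii) of Theorem 3 fail w.p.1.*

*(b) Let $d=1$ and $p=3$. Let $K$ satisfy (2.1)–(2.2), let $0<\gamma<1$, and let $0\le\nu_n\to0$. There is a law with $(Y,X,Z)$ bounded and $\varepsilon=0$ such that, for $P$-a.e. $(x,z)$,*

$$\big|x^\top\hat\beta_{(n^{-\gamma},1,\nu_n)}(z)\big|\to\infty$$

*in probability along a subsequence that depends on $(x,z)$.*

Among concave moduli, (2.2) is therefore necessary and sufficient for Theorem 3 to hold for all kernels with that modulus. Part (b) shows that the unpenalized estimator can diverge almost everywhere, even though its population version converges. For bounded data, a penalty of order $\log^3n$ always suffices and one tending to zero does not. The smallest sufficient order is not determined here.
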